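\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\def\RR{\mathbb R}
\def\Ex{\mathbf E}
\def\Pb{\mathbf P}
\def\KL{\mathcal K}
\def\T{\top}
\def\xxi{\boldsymbol\xi}
\def\zzeta{\boldsymbol\zeta}
\def\bff{\boldsymbol f}
\def\opi{\bar\omega}

\begin{document}

\title{Sharp Oracle Inequalities for Exponential Weights\\ by a Shift of the Log-Partition Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider aggregation by exponential weights in regression with
deterministic design. We give a short proof of the sharp PAC-Bayesian bound
of Dalalyan and Tsybakov, under their noise assumption and for their whole
range of temperatures. The proof rests on one inequality, which compares the
log-partition function at a resampled noise vector with the same function at
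a shifted point. The bound then follows from Fatou's lemma. No posterior
variance has to be controlled, and bounded and unbounded families of functions
are treated together, without truncation.

We then derive the sparsity oracle inequality for the heavy tailed prior in a
few lines, with slightly better constants.
\end{abstract}

\section{Introduction}

Exponential weighting is a standard way of combining a large family of
candidate regression functions into one estimator. The resulting
exponentially weighted aggregate (EWA) satisfies oracle inequalities with
leading constant one, whatever the correlations between the candidates. This
makes it attractive in sparse high-dimensional problems, where fast rates for
$\ell_1$ methods are usually obtained under conditions on the Gram matrix.

For deterministic design and Gaussian noise, such an inequality was obtained
by Leung and Barron \cite{LB06} from Stein's identity. Dalalyan and Tsybakov
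\cite{DT07,DT08} treated general priors and other noise distributions, and
brought in the idea of coupling the noise with a slightly dilated copy of
itself. In \cite[Theorem~1]{DT12} they proved the result that concerns us
here: a PAC-Bayesian bound under a coupling assumption that involves the noise
alone. Multivariate responses are studied in \cite{D20}. For random design,
see the recent paper \cite{HRW26}, which uses a leave-one-out argument for
bounded losses.

The simplest earlier proof that we know for a bound of this type is due to
Dalalyan \cite{D22}. It has two halves. The first uses the variational
characterization of the posterior and a bias-variance decomposition. It bounds
the risk by the oracle term, plus a covariance between the aggregate and the
noise, minus the posterior variance. The second half uses the coupling to
bound the covariance by the posterior variance.

In the present note neither of these two quantities appears. The error of the
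EWA is half the gradient of a log-partition function, and we show that the
coupling acts on this function as a shift of its argument. The squared error
then comes out as a directional derivative. Section~\ref{S2} contains this
proof, which uses no result from the papers cited above. Section~\ref{S3}
deduces the sparsity oracle inequality (SOI) of \cite[Theorem~2]{DT12}.

\section{The PAC-Bayesian oracle inequality}\label{S2}

We observe
$$
Y_i=f(Z_i)+\xi_i,\qquad i=1,\dots,n,
$$
where the $Z_i$ are deterministic points of an arbitrary set and the $\xi_i$
are iid with zero mean. In vector form, $\mathbf Y=\bff+\xxi$. We write
$\|\cdot\|$ for the Euclidean norm and put
$\|f\|_n^2=n^{-1}\sum_i f(Z_i)^2=n^{-1}\|\bff\|^2$.

Let $\{f_\lambda:\lambda\in\Lambda\}$ be a family of real functions, measurable
in $\lambda$. Given a prior probability $\pi$ on $\Lambda$ and a temperature
$\beta\in(0,\infty)$, the EWA is
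$$
\hat f_n=\int_\Lambda f_\lambda\,\hat\pi(d\lambda),\qquad
\hat\pi(d\lambda)\propto
\exp\{-\|\mathbf Y-\bff_\lambda\|^2/\beta\}\,\pi(d\lambda).
$$
Set $L=\sup_{\lambda,\lambda'}\max_i|f_\lambda(Z_i)-f_{\lambda'}(Z_i)|$, which
may be infinite. The noise condition is that of \cite{DT12}.

\medskip
\noindent\textbf{Assumption N.} There are $t_0\in(0,\infty]$, a bounded Borel
function $v:\RR\to\RR_+$ and, for each sufficiently small $\gamma>0$, a pair
of random variables $(\xi,\zeta)$ such that
\begin{itemize}
\item[i)] $\xi$ is distributed as $\xi_1$,
\item[ii)] $\xi+\zeta$ is distributed as $(1+\gamma)\xi$, and
$\Ex[\zeta\,|\,\xi]=0$,
\item[iii)] $\displaystyle\limsup_{\gamma\to0}\
\sup_{|t|\le t_0,\ a\in{\rm supp}(\xi)}
\frac{\log\Ex[e^{t\zeta}\,|\,\xi=a]}{t^2\gamma v(a)}\le1$.
\end{itemize}
When $t_0=\infty$ we set $L/t_0=0$, even if $L=\infty$. The Kullback-Leibler
divergence is denoted by $\KL$.

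\begin{theorem}[{\cite[Theorem~1]{DT12}}]\label{T1}
Suppose that Assumption N holds and that
$\beta\ge\max(4\|v\|_\infty,2L/t_0)$. Then, for all probability measures $\pi$
and $p$ on $\Lambda$,
\begin{equation}\label{main}
\Ex\|\hat f_n-f\|_n^2\le
\int_\Lambda\|f_\lambda-f\|_n^2\,p(d\lambda)+\frac{\beta\,\KL(p,\pi)}{n}.
\end{equation}
\end{theorem}

Before the proof, we indicate what is borrowed and what is new. The two
inequalities in display (\ref{key}) below are the H\"older step and the
conditional Jensen step of \cite{DT12}; the second is also used in \cite{D22}.
Both papers centre the exponent at the aggregate. They must then deal with the
posterior mean of $\exp\{{\rm const}\cdot\gamma\,\|f_\lambda-\hat f_n\|_n^2\}$.
In \cite{DT12} this takes an auxiliary lemma, applied with $L<\infty$,
followed by truncations of $\pi$ and $p$. In \cite{D22}, which works with a
Bernstein-type variant of iii), it takes an interchange of limit and
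expectation. That step is left to the reader, and it needs a domination
argument when $L=\infty$.

We leave the centre $c$ free and make the quadratic terms cancel exactly, so
that no such posterior mean remains. One choice of $c$ then gives the risk,
and another gives the sign required by Fatou's lemma. Minimizing over $c$
would produce an infimal convolution. Recovering a squared gradient from an
infimal convolution at small times is a classical device, cf.\ \cite{BGL01},
though we have not seen it used for the EWA.

\begin{proof}[Proof of Theorem~\ref{T1}]
We may suppose that the right hand side of (\ref{main}) is finite. We may also
suppose that $\beta>4\|v\|_\infty$. Indeed, $\hat f_n(Z_i)$ is continuous in
$\beta$, so Fatou's lemma then gives the case of equality.

Put $h_\lambda=\bff_\lambda-\bff$, let $C\subset\RR^n$ be the closed convex
hull of these vectors, and define
$$
\Phi(x)=\beta\log\int_\Lambda
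\exp\Big\{\frac{2x^\T h_\lambda-\|h_\lambda\|^2}{\beta}\Big\}\,\pi(d\lambda),
\qquad x\in\RR^n.
$$
The exponent equals $(\|x\|^2-\|x-h_\lambda\|^2)/\beta$. Hence we can
differentiate under the integral, and $m(x)=\frac12\nabla\Phi(x)$ is the
posterior mean of $h_\lambda$ when $\xxi=x$. Thus $m(x)\in C$ and
$\|m(\xxi)\|^2=n\|\hat f_n-f\|_n^2$. Moreover,
$$
\int_\Lambda\big(2x^\T h_\lambda-\|h_\lambda\|^2\big)\,p(d\lambda)
-\beta\KL(p,\pi)\le\Phi(x)\le\|x\|^2,
$$
the lower bound being Jensen's inequality for $p$. The noise is centred and
has finite variance (Remark~\ref{R1}). So $\Phi(\xxi)$ is integrable, and it
suffices to prove that
\begin{equation}\label{goal}
\Ex\|m(\xxi)\|^2\le-\Ex\,\Phi(\xxi).
\end{equation}

Let $(\xi_i,\zeta_i)$, $i\le n$, be independent copies of the pair in
Assumption N. Then $\xxi'=(\xxi+\zzeta)/(1+\gamma)$ is distributed as $\xxi$.
Write $\Ex_x$ for the expectation given $\xxi=x$. If $c\in C$, the coordinates
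of $2(h_\lambda-c)/\beta$ are at most $2L/\beta\le t_0$ in absolute value.
Since $\|v\|_\infty<\beta/4$, part iii) shows that for all small $\gamma$,
almost all $x$, and all $c\in C$ and $\lambda\in\Lambda$,
\begin{equation}\label{mgf}
\Ex_x\exp\{2\zzeta^\T(h_\lambda-c)/\beta\}
\le\exp\{\gamma\|h_\lambda-c\|^2/\beta\}.
\end{equation}
Consequently,
\begin{equation}\label{key}
\begin{aligned}
(1+\gamma)\,\Ex_x\Phi(\xxi')
&\le\beta\,\Ex_x\log\int_\Lambda\exp\Big\{
\frac{2x^\T h_\lambda+2\zzeta^\T(h_\lambda-c)-(1+\gamma)\|h_\lambda\|^2}{\beta}
\Big\}\,\pi(d\lambda)\\
&\le\beta\log\int_\Lambda\exp\Big\{
\frac{2x^\T h_\lambda+\gamma\|h_\lambda-c\|^2-(1+\gamma)\|h_\lambda\|^2}{\beta}
\Big\}\,\pi(d\lambda)\\
&=\Phi(x-\gamma c)+\gamma\|c\|^2.
\end{aligned}
\end{equation}
The first line uses $(\int u\,d\pi)^{1+\gamma}\le\int u^{1+\gamma}d\pi$ and
$\Ex_x[\zzeta^\T c]=0$. The second uses the concavity of the logarithm and
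(\ref{mgf}). For the third, expand the square.

We rewrite (\ref{key}) as
$$
D_\gamma(x):=\frac{\Phi(x)-(1+\gamma)\Ex_x\Phi(\xxi')}{\gamma}
\ \ge\ \frac{\Phi(x)-\Phi(x-\gamma c)}{\gamma}-\|c\|^2,\qquad c\in C.
$$
As $\xxi'$ and $\xxi$ have the same law, $\Ex D_\gamma(\xxi)=-\Ex\,\Phi(\xxi)$
for every $\gamma$. Let $\gamma\to0$ along a sequence and make two choices of
$c$.
\begin{itemize}
\item If $c$ is the point of $C$ nearest to the origin, then
$c^\T h_\lambda\ge\|c\|^2$ for all $\lambda$. Hence
$\Phi(x-\gamma c)\le\Phi(x)-2\gamma\|c\|^2$, and $D_\gamma(x)\ge0$.
\item If $c=m(x)$, then
$\liminf D_\gamma(x)\ge c^\T\nabla\Phi(x)-\|c\|^2=\|m(x)\|^2$.
\end{itemize}
Fatou's lemma now gives (\ref{goal}).
\end{proof}

We add three remarks on the noise. The first and the last are proved in the
Appendix.

\begin{remark}[Finite variance]\label{R1}
Assumption N implies $\Ex\xi_1^2<\infty$, so this is not an additional
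hypothesis.
\end{remark}

\begin{remark}[Gaussian noise]
For $\xi_1\sim\mathcal N(0,\sigma^2)$ one takes, as in \cite{DT12}, an
independent $\zeta\sim\mathcal N(0,(2\gamma+\gamma^2)\sigma^2)$. Then
$v\equiv\sigma^2$ and $t_0=\infty$, so (\ref{main}) holds for
$\beta\ge4\sigma^2$ and any family $\{f_\lambda\}$.
\end{remark}

\begin{remark}[Rademacher noise]\label{R3}
The condition $\beta\ge2L/t_0$ cannot be omitted. If $\Pb(\xi_1=\pm1)=1/2$,
then for every fixed $\beta$ inequality (\ref{main}) fails for some family of
two functions. In particular, Remark~2 of \cite{DT12}, which allows any
$\beta\ge4\sigma^2$ for this noise, does not hold as stated. It relies on
\cite[Lemma~3]{DT08}, which was pointed out to be false in \cite{D20}.
Theorem~\ref{T1} itself is not affected.
\end{remark}

Taking a Dirac mass for $p$ gives the bound for model selection aggregation.

\begin{corollary}
Under the conditions of Theorem~\ref{T1}, if $\pi$ is uniform on
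$\Lambda=\{1,\dots,M\}$, then
$$
\Ex\|\hat f_n-f\|_n^2\le\min_{j\le M}\|f_j-f\|_n^2+\frac{\beta\log M}{n}.
$$
\end{corollary}

\section{The sparsity prior and the SOI}\label{S3}

Let $\phi_1,\dots,\phi_M$ be functions with $\|\phi_j\|_n=1$, and put
$X_i=(\phi_1(Z_i),\dots,\phi_M(Z_i))^\T$. For $R\in(0,\infty]$ and a twice
continuously differentiable link function $g$, consider
$$
\Lambda=\{\lambda\in\RR^M:\|\lambda\|_1\le R\},\qquad
f_\lambda=g\Big(\sum_{j=1}^M\lambda_j\phi_j\Big).
$$
Set $C_{g,f}=1$ if $g$ is the identity, and
$C_{g,f}=\|g'\|_\infty^2+\|g''\|_\infty(\|g\|_\infty+\|f\|_\infty)$ otherwise.
The norms of $g,g',g''$ may be taken over any interval that contains all the
values $X_i^\T\lambda$, $\lambda\in\Lambda$.

Let $\opi$ be the Huber function, equal to $t^2$ for $|t|\le1$ and to $2|t|-1$
elsewhere. For $\alpha,\tau>0$, define a probability density on $\RR$ by
$$
q(u)\propto e^{-\opi(\alpha u)}(\tau^2+u^2)^{-2}.
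$$
Let $U\in\RR^M$ have iid coordinates with density $q$. The sparsity prior of
\cite{DT12} is the law of $U$ given $U\in\Lambda$.

\begin{theorem}\label{T2}
Let the conditions of Theorem~\ref{T1} hold and let $\pi$ be the sparsity
prior. If $\|\lambda^*\|_1\le R-2M\tau$, then
$$
\Ex\|\hat f_n-f\|_n^2\le\|f_{\lambda^*}-f\|_n^2
+\frac{4\beta}{n}\sum_{j=1}^M\log\Big(1+\frac{|\lambda_j^*|}{\tau}\Big)
+\frac{\beta(2\alpha\|\lambda^*\|_1+\log2)}{n}+2C_{g,f}\tau^2M.
$$
\end{theorem}

This contains \cite[Theorem~2]{DT12}, which has $2$ in place of $\log2$, has
$4e$ in place of the last factor $2$, and assumes $\alpha\le1/(4M\tau)$. The
measure $p$ used below is the one chosen there; we only estimate it more
directly.

\begin{proof}
The density proportional to $(\tau^2+u^2)^{-2}$ has second moment $\tau^2$.
By Chebyshev's association inequality, reweighting by a nonincreasing function
of $|u|$ cannot increase this moment. Thus $\Ex U_j^2\le\tau^2$. By Markov's
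inequality, the event $A=\{\|U\|_1\le2M\tau\}$ has probability at least $1/2$.
Let $p$ be the law of $\lambda^*+U$ given $A$; it is supported by $\Lambda$.

Given $A$, the $U_j$ have second moments at most $2\tau^2$, and by sign
symmetry they are centred and uncorrelated. The second derivative of
$s\mapsto(g(s)-f(Z_i))^2$ is at most $2C_{g,f}$. Taylor's formula therefore
yields
$$
\int_\Lambda\|f_\lambda-f\|_n^2\,p(d\lambda)-\|f_{\lambda^*}-f\|_n^2
\le\frac{C_{g,f}}{n}\sum_{i=1}^n\Ex\big[(X_i^\T U)^2\,\big|\,A\big]
\le2C_{g,f}\tau^2M.
$$
Next, $\opi$ is $2$-Lipschitz and
$\sqrt{\tau^2+(u+a)^2}\le(1+|a|/\tau)\sqrt{\tau^2+u^2}$. So, on $\Lambda$,
$$
\frac{dp}{d\pi}(\lambda)
\le2\prod_{j=1}^M\frac{q(\lambda_j-\lambda_j^*)}{q(\lambda_j)}
\le2e^{2\alpha\|\lambda^*\|_1}\prod_{j=1}^M
\Big(1+\frac{|\lambda_j^*|}{\tau}\Big)^4.
$$
The logarithm of the right hand side bounds $\KL(p,\pi)$, and
Theorem~\ref{T1} completes the proof.
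\end{proof}

\section{Conclusion and outlook}

The PAC-Bayesian bound of \cite{DT12} follows from the shift inequality
(\ref{key}) and Fatou's lemma, whether or not the family of functions is
bounded. Independence of the errors served only to construct a centred
perturbation $\zzeta$ that dilates the noise and satisfies (\ref{mgf}). The
proof therefore applies to any square integrable noise vector that admits such
perturbations. Unlike \cite{D22}, it gives no bound below the temperature
threshold, because the cancellation in (\ref{key}) is then lost. It would be
interesting to know whether a similar shift exists for losses other than the
quadratic one.

\section*{Appendix: proofs of the remarks}

\subsection*{Proof of Remark~\ref{R1}}
By iii), we can fix $\gamma$ such that $\Ex\zeta^2<\infty$. For $K>0$, the
function $H(u)=K^2\opi(u/K)$ is convex, vanishes at $0$, and has a bounded
$2$-Lipschitz derivative. Hence $\Ex H(\xi)<\infty$ and, by ii),
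$$
(1+\gamma)\Ex H(\xi)\le\Ex H((1+\gamma)\xi)=\Ex H(\xi+\zeta)
\le\Ex H(\xi)+\Ex\zeta^2.
$$
Letting $K\to\infty$ gives $\Ex\xi^2\le\Ex\zeta^2/\gamma$.

\subsection*{Proof of Remark~\ref{R3}}
Take $n=1$, $f=0$, and the uniform prior on the two constants $\frac12\pm K$.
Then $\hat f_n=\frac12+K\tanh\big(2K(\xi_1-\frac12)/\beta\big)$, whose risk is
$K^2+\frac14+o(1)$ as $K\to\infty$. If $p$ is the Dirac mass at $\frac12-K$,
the right hand side of (\ref{main}) equals $K^2-K+\frac14+\beta\log2$. This is
smaller than the risk for large $K$.

\end{document}
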